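# Contention Resolution without Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Contention resolution schemes are the standard way to round the multilinear relaxation of a submodular maximization problem. A scheme samples the elements independently and discards some of them to restore feasibility. It is *c-balanced* if every sampled element survives with probability at least $c$. For linear objectives, balance is all that is needed. For submodular objectives, the known analysis also requires the scheme to be *monotone*, a property that must be designed and verified separately for each constraint.

We show that this requirement can be removed, and determine the cost of removing it. Every $c$-balanced scheme preserves a fraction $\psi(c)>0$ of the multilinear value, regardless of the constraint and of the size of the ground set. The fraction tends to $1$ as $c\to1$, and equals $(1+o(1))\,c\ln\ln(1/c)/\ln(1/c)$ as $c\to0$. The loss is asymptotically tight at both ends. Consequently, for constraints with correlation gap $\kappa$ that are given by a linear optimization oracle, the best possible approximation ratio is $\Theta(\kappa\ln\ln(1/\kappa)/\ln(1/\kappa))$.

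We give three applications. Every negatively correlated rounding preserves monotone submodular objectives up to an absolute constant. Constraints with constant correlation gap are closed under intersection. Finally, every ex-ante prophet inequality for linear objectives implies a prophet inequality for monotone submodular ones.

## 1 Introduction

We study the maximization of a non-negative submodular function $f:2^{\mathcal N}\to\mathbb R^+$ over a down-monotone family $\mathcal I\subseteq2^{\mathcal N}$. For $x\in[0,1]^{\mathcal N}$, let $R(x)$ contain every element $e$ independently with probability $x_e$. The *multilinear extension* of $f$ is $F(x)=\mathbb E[f(R(x))]$. The most general approach to the problem first maximizes $F$ approximately over a polytope $\mathcal P\supseteq\operatorname{conv}(\mathcal I)$, and then rounds.

The first step is well understood. The measured continuous greedy algorithm of Feldman, Naor and Schwartz [13] handles every down-monotone solvable polytope. The optimal ratio for non-monotone objectives was recently characterized by Chen et al. [9].

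For the second step, Chekuri, Vondrák and Zenklusen [8], building on Bansal et al. [2], introduced contention resolution schemes. Call a randomized map $\pi$ with $\pi(A)\subseteq A$ a *$c$-balanced selection for $x$* if

$$\Pr[e\in\pi(R(x))]\ge c\cdot x_e\qquad\text{for every }e\in\mathcal N .$$

A *$(b,c)$-balanced scheme* for $(\mathcal I,\mathcal P)$ provides such a selection, with values in $\mathcal I$, for every $x\in b\mathcal P$. The scheme is *monotone* if $\Pr[e\in\pi(A)]\ge\Pr[e\in\pi(B)]$ whenever $e\in A\subseteq B$. Theorem 1.4 of [13] turns a monotone $(b,c)$-balanced scheme into an approximation ratio of about $(1-e^{-b})c$ for monotone $f$, and $be^{-b}c$ in general.

Monotonicity enters for a good reason. The marginal value of an element is low when its substitutes are sampled, and a general scheme may keep the element exactly on those occasions. For monotone schemes, the FKG inequality rules this out. Accordingly, new schemes are still accompanied by separate proofs of monotonicity (see, *e.g.*, [11, 12]).

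However, the general methods for obtaining schemes do not give monotonicity. By linear programming duality, the best balance of a scheme for $\operatorname{conv}(\mathcal I)$ equals the *correlation gap* [8],

$$\kappa(\mathcal I)=\inf_{x\in\operatorname{conv}(\mathcal I),\ w\ge0}\frac{\mathbb E\big[\max\{w(S):S\subseteq R(x),\ S\in\mathcal I\}\big]}{w\cdot x}.$$

A similar duality derives online schemes from prophet inequalities [16]. Neither argument produces a monotone scheme, and already for bipartite matchings the best scheme is strictly better than the best monotone one [5, 17]. It is therefore natural to ask whether the correlation gap, which is defined by linear objectives alone, also controls submodular ones. To our knowledge, no bound depending only on the correlation gap was known.

### 1.1 Our Results

We answer this question positively, and find the optimal dependence on the correlation gap.

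#### 1.1.1 Rounding with an Arbitrary Scheme

The usual analysis charges each element with its marginal value in a *fixed* order. We use a *random* order, about which the scheme knows nothing. To harm an element, the scheme must then keep it only on samples in which even a short random prefix makes the element redundant. Such a sample splits into many disjoint parts, each of which makes the element redundant. We show that the number of parts has a Poisson-like tail, so these samples are too rare for a balanced scheme to rely on.

For $c\in(0,1)$ define

$$\Lambda(c)=\min_{z>1}\frac{z+\ln(1/c)}{\ln z},\qquad \psi(c)=\max\left\{c+(1-c)\ln(1-c),\ \frac{c}{2+\Lambda(c)}\right\},$$

and let $\psi(1)=1$. Note that $0<\psi(c)\le c$.

**Theorem 1.1.** *Let $\pi$ be any $c$-balanced selection for $x$, and let $S=\pi(R(x))$. For every non-negative submodular $f$,*

$$\mathbb E\Big[\max_{S'\subseteq S}f(S')\Big]\ge\psi(c)\cdot F(x).$$

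*In particular, $\mathbb E[f(S)]\ge\psi(c)\cdot F(x)$ if $f$ is monotone.*

The theorem does not modify the selection, so for monotone $f$ it applies to online schemes as well. The next theorem shows that its bound is tight at both ends, including the leading constants.

**Theorem 1.2.** *Let $\psi^*(c)$ be the largest number that can replace $\psi(c)$ in Theorem 1.1 for monotone $f$. Then both $\psi(c)$ and $\psi^*(c)$ are of the form*

$$(1+o(1))\cdot\frac{c\,\ln\ln(1/c)}{\ln(1/c)}\ \text{ as }c\to0,\qquad\quad 1-(1+o(1))(1-c)\ln\frac1{1-c}\ \text{ as }c\to1 .$$

#### 1.1.2 Framework Extension

Our proof yields a rounding algorithm that never runs the scheme. It makes a single call to an algorithm for linear objectives, and the scheme only has to exist.

**Theorem 1.3.** *Let $\mathcal P\supseteq\operatorname{conv}(\mathcal I)$ be a down-monotone solvable polytope, and let $b\in(0,1]$. Assume that some $(b,c)$-balanced scheme for $(\mathcal I,\mathcal P)$ exists, and that non-negative linear functions can be $\alpha$-approximated over $\mathcal I$ in polynomial time. Then $\max_{S\in\mathcal I}f(S)$ has a randomized polynomial time approximation of ratio*

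- *$\alpha\,\psi(c)\,(1-e^{-b}-o(1))$ if $f$ is normalized, monotone and submodular;*
- *$\alpha\,\psi(c)\,(be^{-b}-o(1))$ if $f$ is non-negative and submodular.*

Given an exact linear optimization oracle for $\mathcal I$, we may take $\mathcal P=\operatorname{conv}(\mathcal I)$, $b=\alpha=1$ and $c=\kappa(\mathcal I)$. The resulting ratio is optimal, up to a constant factor, among *all* algorithms.

**Theorem 1.4.** *Fix a sufficiently small $\kappa>0$. Consider families with correlation gap at least $\kappa$, given by linear optimization and membership oracles. Every randomized algorithm that makes $2^{o(|\mathcal N|)}$ queries has approximation ratio*

$$O\big(\kappa\ln\ln(1/\kappa)/\ln(1/\kappa)\big),$$

*even for an explicitly given coverage function. Moreover, for some of these families the same expression bounds the balance of every monotone scheme for $\operatorname{conv}(\mathcal I)$.*

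Thus the gap between general and monotone schemes is unbounded.

#### 1.1.3 Main Applications

Our first application concerns rounding procedures that do not start from an independent sample. Call a random set $S$ *negatively correlated* if $\Pr[B\subseteq S]\le\prod_{e\in B}\Pr[e\in S]$ for every $B\subseteq\mathcal N$. Let $x$ be its vector of marginals. Qiu and Singla [19] showed that negative correlation is necessary for $\mathbb E[f(S)]\ge F(x)$ to hold for all submodular $f$. They proved this inequality under a stronger condition, weak negative regression.

We show that for monotone $f$, negative correlation is sufficient up to an absolute constant. The proof uses the selector process theorem of Park and Pham [18] to couple $S$ with $R(x)$. Nothing is known about the monotonicity of this coupling, which is why Theorem 1.1 is needed.

The second application removes monotonicity from the other place where [8] uses it, the combination of schemes for several constraints. The third is a reduction from submodular to linear prophet inequalities. Earlier submodular prophet inequalities [7, 20] rely on the greedy online schemes of [14]. Table 1 summarizes these results.

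Table 1: Main applications, for monotone submodular objectives.

| Setting | This Paper | Previous Result |
|---|---|---|
| Linear oracle, correlation gap $\kappa$ | $\Theta\left(\frac{\kappa\ln\ln(1/\kappa)}{\ln(1/\kappa)}\right)$, tight | Needs a monotone scheme [8, 13] |
| Negatively correlated rounding | $\Omega(1)$ | Factor $1$ under weak negative regression [19] |
| Intersection of $m$ schemes, $c=\prod_ic_i$ | $\left(\frac b{2+2m\ln(1/c)},\frac c2\right)$-balanced | $(b,c)$-balanced for monotone schemes [8] |
| Linear ex-ante prophet inequality of ratio $c$ | $(1-1/e)\,\psi(c)$ | Needs a greedy online scheme [7, 20] |

Our results do not improve the constants for constraints whose monotone schemes are already good, such as matroids or matchings. We leave open the value of $\psi^*(c)$ for intermediate $c$. We also leave open whether every scheme can be *made* monotone at a loss that depends on $c$ alone.

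## 2 Preliminaries

We access $f$ through a value oracle, and write $f(e\mid A)=f(A\cup\{e\})-f(A)$ and $w(S)=\sum_{e\in S}w_e$. A polytope is *solvable* if linear functions can be maximized over it in polynomial time. We denote by $OPT$ an optimal set of $\mathcal I$. We use the following four known results.

**Theorem 2.1** (Theorems 1.1 and 1.2 in [13]). *Let $\mathcal P\supseteq\operatorname{conv}(\mathcal I)$ be down-monotone and solvable. Measured continuous greedy with stopping time $b\in(0,1]$ finds $x\in b\mathcal P$ with $F(x)\ge(be^{-b}-o(1))f(OPT)$. If $f$ is normalized and monotone, then $F(x)\ge(1-e^{-b}-o(1))f(OPT)$.*

**Theorem 2.2** ([8]). *If $\pi$ is a monotone $c$-balanced selection for $x$, and $f$ is non-negative, monotone and submodular, then $\mathbb E[f(\pi(R(x)))]\ge c\cdot F(x)$.*

**Theorem 2.3** ([1, 6]). *If $f$ is non-negative, monotone and submodular, and $S$ is any random set with marginals $x$, then $F(x)\ge(1-1/e)\,\mathbb E[f(S)]$.*

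For a finite set $U$, let $U_p$ contain each element independently with probability $p$. A family $\mathcal F\subseteq2^U$ is *$p$-small* if there is a family $\mathcal G$ with $\sum_{B\in\mathcal G}p^{|B|}\le1/2$ such that every member of $\mathcal F$ contains a member of $\mathcal G$. The following theorem was conjectured by Talagrand. We use it only in Section 4.1.

**Theorem 2.4** (Park and Pham [18]). *There is an absolute constant $C\ge1$ with the following property. Let $p\in(0,1)$, and let $v:2^U\to\mathbb R^+$ be a maximum of finitely many non-negative linear functions, with $\mathbb E[v(U_p)]>0$. Then the family $\{A\subseteq U:v(A)\ge C\cdot\mathbb E[v(U_p)]\}$ is $p$-small.*

The next observation is the duality argument of [8, 16]. It follows from the separating hyperplane theorem.

**Observation 2.5.** *Let $\mathcal Y\subseteq\mathbb R^{\mathcal N}$ be compact and convex, and let $u\in\mathbb R^{\mathcal N}$. If for every $w\ge0$ some $y\in\mathcal Y$ satisfies $w\cdot y\ge w\cdot u$, then some $y\in\mathcal Y$ satisfies $y\ge u$.*

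## 3 Random Order Rounding

In this section we present the rounding algorithm, and prove Theorems 1.1 and 1.3. Let $\lambda_e=-\ln(1-x_e)$.

**Algorithm 1:** Random Order Rounding$(f,\mathcal I,x)$

```
// Sampling
1  For every e, draw an independent exponential time T_e of rate λ_e.
   (T_e = 0 if x_e = 1, and T_e = ∞ if x_e = 0.)
2  Let R ← {e : T_e ≤ 1}. Order R by time, breaking ties by a fixed rule.
// Weights
3  For e ∈ R, let w_e ← max{0, f(e | elements of R that precede e)}.
4  For e ∉ R, let w_e ← 0.
// Linear optimization
5  Find S ∈ ℐ that α-approximately maximizes w(S).
6  Return S⁺ = {e ∈ S : w_e > 0}.
```

**Remarks**

- The set $R$ is distributed as $R(x)$. Only the analysis uses the scheme.
- Marginal values in a random order go back to Shapley [21]. Feldman and Zenklusen [15] pass marginal values to a linear algorithm in the secretary setting.

For every $S\subseteq\mathcal N$ we write $S^+=\{e\in S:w_e>0\}$.

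**Lemma 3.1.** *For every $S\subseteq\mathcal N$, $f(S^+)\ge f(\varnothing)+w(S)$. Moreover, $f(R)\le f(\varnothing)+w(R)$.*

*Proof.* Insert the elements of $S^+\subseteq R$ in order of time. By submodularity, the insertion of $e$ gains at least $w_e$. When all of $R$ is inserted in this order, the insertion of $e$ gains at most $w_e$. □

The main step is to show that no selection can be strongly biased against these weights.

**Lemma 3.2.** *Let $\pi$ be a $c$-balanced selection for $x$, applied to $R$ with independent random bits. Then for every $e\in\mathcal N$,*

$$\mathbb E\big[w_e\cdot\mathbf 1[e\in\pi(R)]\big]\ge\psi(c)\cdot\mathbb E[w_e].$$

### 3.1 Reduction to an Exit Time

Lemma 3.2 is trivial if $c=1$ or $x_e=0$. If $x_e=1$, then $w_e$ is almost surely constant, and the lemma follows from $\psi(c)\le c$. Assume from now on that $c<1$ and $0<x_e<1$.

Let $\mathcal N_1=\{e':x_{e'}=1\}$. Give every element $e'\notin\mathcal N_1$ an independent Poisson process of rate $\lambda_{e'}$, and let $T_{e'}$ be its first point. Denote by $X(s,t]$ the set of elements that have a point in $(s,t]$. Then $R=\mathcal N_1\cup X(0,1]$.

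For a non-empty down-monotone family $\mathcal D\subseteq2^{\mathcal N}$, define the exit time and its truncation by

$$\sigma=\inf\{t:X(0,t]\notin\mathcal D\},\qquad\tau=\min\{\sigma,1\}.$$

**Lemma 3.3.** *To prove Lemma 3.2, it suffices to show that*

$$\mathbb E[\tau Y]\ge\psi(c)\cdot\mathbb E[\tau]\tag{1}$$

*for every such $\mathcal D$, and every $Y\in[0,1]$ that is a function of $X(0,1]$ and has $\mathbb E[Y]=c$.*

*Proof.* Define

$$\varphi(A)=\max\{0,f(e\mid\mathcal N_1\cup A)\},\qquad y(A)=\Pr[e\in\pi(\mathcal N_1\cup A\cup\{e\})],$$

and let $Y=y(X(0,1])$. Then $\mathbb E[Y]=\Pr[e\in\pi(R)\mid e\in R]\ge c$. The function $\varphi$ is non-increasing and vanishes on sets containing $e$. The value $y(A)$ does not depend on whether $e\in A$.

The density of $T_e$ at $t$ is $\lambda_e\Pr[e\notin X(0,t]]$. Hence conditioning on $T_e$ gives

$$\mathbb E\big[w_e\mathbf 1[e\in\pi(R)]\big]=\lambda_e\,\mathbb E\Big[Y\int_0^1\varphi(X(0,t])\,dt\Big],\qquad \mathbb E[w_e]=\lambda_e\,\mathbb E\Big[\int_0^1\varphi(X(0,t])\,dt\Big].$$

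Scaling $Y$ down so that $\mathbb E[Y]=c$ only decreases the first expression. Finally, $\varphi$ is a non-negative combination of indicators of down-monotone families, namely its level sets. For the indicator of $\mathcal D$, the integral equals $\tau$. □

Fix $\mathcal D$ and $Y$, and let $I=\mathbb E[\tau]\in(0,1]$. The time $\tau$ is "new better than used" in the sense of reliability theory [3]. We need two standard consequences of this property.

**Lemma 3.4.** *For every $t>0$:*

1. $\Pr[\sigma\le t]\le t/I$.
2. $\mathbb E[\max\{\tau-t,0\}]\le I\,e^{-t/I}$.

*Proof.* Let $a(t)=\Pr[\tau>t]$. We claim that $a(s+t)\le a(s)a(t)$. If $s+t\ge1$, the left hand side is zero. Otherwise, $\tau>s+t$ implies both $X(0,s]\in\mathcal D$ and $X(s,s+t]\in\mathcal D$. These events are independent, and have probabilities $a(s)$ and $a(t)$.

For the first part, we may assume that $a(t)<1$. Then

$$I=\int_0^\infty a(s)\,ds\le t\sum_{j\ge0}a(t)^j=\frac t{1-a(t)},$$

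and $\Pr[\sigma\le t]\le1-a(t)\le t/I$.

For the second part, let $g(t)=\mathbb E[\max\{\tau-t,0\}]=\int_0^\infty a(t+s)\,ds$. By the claim, $g(t)\le I\,a(t)$, and $a(t)=-g'(t)$ almost everywhere. Thus $e^{t/I}g(t)$ is non-increasing, and its value at $0$ is $I$. □

### 3.2 Analysis for Large $c$

**Lemma 3.5.** $\mathbb E[\tau Y]\ge\big(c+(1-c)\ln(1-c)\big)\cdot I$.

*Proof.* Let $t=-I\ln(1-c)$. By Lemma 3.4,

$$\mathbb E[\tau(1-Y)]\le t\,\mathbb E[1-Y]+\mathbb E[\max\{\tau-t,0\}]\le I(1-c)\big(1-\ln(1-c)\big).$$

Subtract this from $\mathbb E[\tau]=I$. □

### 3.3 Analysis for Small $c$

For small $c$, Lemma 3.5 gives a factor of only about $c^2/2$. To do better, we use the fact that $Y$ does not depend on the arrival times.

Let $\mathbb E^*[Z]=\mathbb E[ZY]/c$ denote expectation under the measure with density $Y/c$. Let $J=\mathbb E^*[\tau]$, so that $\mathbb E[\tau Y]=cJ$.

Cut time greedily into *blocks* by setting

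$$t_0=0,\qquad t_i=\inf\{t>t_{i-1}:X(t_{i-1},t]\notin\mathcal D\}.$$

Let $K=\max\{i:t_i\le1\}$ be the number of blocks completed by time $1$. The next two lemmata show that a small $J$ forces many blocks, and that many blocks are unlikely.

**Lemma 3.6.** $J\ge1/(2+\mathbb E^*[K])$.

*Proof.* We work under the new measure. Condition on the number of points of each element in $(0,1]$, and let $r$ be their total. The density $Y/c$ depends only on these numbers. Hence the $r$ points, once labeled, have independent uniform times in $(0,1]$. Their order is uniformly random, and given the order, the $\ell$-th point has expected time $\ell/(r+1)$.

The order alone determines which points form each block. The first block is the shortest prefix whose set of elements is outside $\mathcal D$, the second is the shortest such prefix of the remainder, and so on.

Fix $1\le i\le j$. Exchanging the first block with the $i$-th block is an involution on the orders with $K=j$. Given $K=j$, all completed blocks therefore have the same expected number of points, and so the same expected length. Since $\tau=t_1$ when $K\ge1$, we obtain

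$$J\ge\mathbb E^*\big[t_1\cdot\mathbf 1[K\ge1]\big]=\mathbb E^*\Big[\frac{t_K}K\cdot\mathbf 1[K\ge1]\Big].\tag{2}$$

Next, $X(t_K,1]\in\mathcal D$. Thus, if time is read backwards from $1$, the truncated exit time is at least $1-t_K$. Reversing time on $(0,1)$ preserves the measure, so

$$J\ge1-\mathbb E^*[t_K].\tag{3}$$

Note that $t_K\le1$, and that $t_K=0$ when $K=0$. By (3), the Cauchy–Schwarz inequality and (2),

$$1-2J\le(1-J)^2\le\big(\mathbb E^*[t_K]\big)^2\le\mathbb E^*\Big[\frac{t_K^2}K\cdot\mathbf 1[K\ge1]\Big]\cdot\mathbb E^*[K]\le J\cdot\mathbb E^*[K].\qquad\square$$

**Lemma 3.7.** $\mathbb E^*[K]\le\Lambda(c)/I$.

*Proof.* Under the original measure, the strong Markov property shows that the successive block lengths are independent copies of $\sigma$, until one of them is infinite. By Lemma 3.4, $\sigma$ stochastically dominates a uniform variable on $[0,I]$. The simplex $\{u\in\mathbb R^j:u\ge0,\ \sum_iu_i\le1\}$ has volume $1/j!$, and therefore

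$$\Pr[K\ge j]\le\frac1{I^j\,j!}.$$

It follows that $\mathbb E[z^K]\le e^{z/I}$ for every $z>1$. By Jensen's inequality and $Y\le1$,

$$z^{\mathbb E^*[K]}\le\mathbb E^*[z^K]\le e^{z/I}/c.$$

Taking logarithms and using $I\le1$ gives $\mathbb E^*[K]\le\frac{z+\ln(1/c)}{I\ln z}$. Now minimize over $z$. □

**Corollary 3.8.** $\mathbb E[\tau Y]\ge\dfrac c{2+\Lambda(c)}\cdot I$.

*Proof.* By Lemmata 3.6 and 3.7, $J\ge I/(2I+\Lambda(c))\ge I/(2+\Lambda(c))$. □

Lemma 3.5 and Corollary 3.8 give (1), and hence Lemma 3.2.

*Proof of Theorem 1.1.* Let $S=\pi(R)$. Summing Lemma 3.2 over the elements gives $\mathbb E[w(S)]\ge\psi(c)\,\mathbb E[w(R)]$. By Lemma 3.1 and $f(\varnothing)\ge0$,

$$\mathbb E[f(S^+)]\ge f(\varnothing)+\psi(c)\,\mathbb E[w(R)]\ge\psi(c)\big(f(\varnothing)+\mathbb E[w(R)]\big)\ge\psi(c)\,F(x).\qquad\square$$

*Proof of Theorem 1.3.* Compute $x\in b\mathcal P$ by Theorem 2.1, and run Algorithm 1. Let $\pi$ be the selection that the scheme provides for $x$. Since $\pi(R)\in\mathcal I$, the set $S$ found in Line 5 satisfies

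$$\mathbb E[w(S)]\ge\alpha\,\mathbb E[w(\pi(R))]\ge\alpha\,\psi(c)\,\mathbb E[w(R)].$$

As above, $\mathbb E[f(S^+)]\ge\alpha\,\psi(c)\,F(x)$. The set $S^+$ is feasible because $\mathcal I$ is down-monotone. □

## 4 Applications

### 4.1 Negatively Correlated Rounding

A random set $S$ is *$x$-spread* if $\Pr[B\subseteq S]\le\prod_{e\in B}x_e$ for every $B\subseteq\mathcal N$. The output of every selection for $x$ is $x$-spread. The next lemma is a converse. It is essentially a dual form of Theorem 2.4, whose constant $C$ it inherits.

**Lemma 4.1.** *Every $x$-spread random set $S$ can be coupled with $R(x)$ so that $\Pr[e\in S\cap R(x)]\ge\Pr[e\in S]/C$ for every $e\in\mathcal N$.*

*Proof.* The couplings form a compact convex set. By Observation 2.5, it suffices to fix $w\ge0$ and find a coupling with $\mathbb E[w(S\cap R(x))]\ge W/C$, where $W=\mathbb E[w(S)]$. Assume that $W>0$, and fix $0<\eta<W/w(\mathcal N)$.

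Call a tuple $(S_1,\dots,S_M)$ of sets *typical* if its empirical distribution is within total variation distance $\eta$ of the distribution of $S$. Choose $M$ so that $M$ independent copies of $S$ form a typical tuple with probability greater than $1/2$. Choose $p$ so small that $x'_e=1-(1-p)^{\lceil x_e/p\rceil}$ is at most $x_e$ for every $e$. This is possible because $x'_e\to1-e^{-x_e}$ as $p\to0$.

Let $U$ consist of $\lceil x_e/p\rceil$ clones of each pair $(i,e)$ with $1\le i\le M$, each clone having weight $w_e$. A *lift* of a tuple consists of one clone of $(i,e)$ for every $i$ and every $e\in S_i$. For $A\subseteq U$, let $v(A)$ be the largest weight of the intersection of $A$ with a lift of a typical tuple. Put $V=\mathbb E[v(U_p)]$, which is positive.

Take $M$ independent copies of $S$, and lift them using independent uniform clones. This random lift contains a given set $B\subseteq U$ with probability at most $p^{|B|}$. So it belongs to any $p$-small family with probability at most $1/2$. By Theorem 2.4, some lift $A$ of a typical tuple has $v(A)<CV$. On the other hand, $v(A)=w(A)\ge M(W-\eta\,w(\mathcal N))$. Hence

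$$V/M\ge\big(W-\eta\,w(\mathcal N)\big)/C.$$

Now sample $U_p$, and let $(S_1,\dots,S_M)$ be a typical tuple attaining $v(U_p)$. Let $R_i$ be the set of elements $e$ such that $U_p$ contains a clone of $(i,e)$. Choose $i$ uniformly and independently. Then $R_i$ is distributed as $R(x')$, the distribution of $S_i$ is within distance $\eta$ of that of $S$, and $\mathbb E[w(S_i\cap R_i)]\ge V/M$. Enlarge $R_i$ to a copy of $R(x)$, and let $\eta\to0$ along a subsequence on which the joint distribution converges. □

**Theorem 4.2.** *Let $S$ be $x$-spread, with $\Pr[e\in S]\ge c\,x_e$ for every $e$. Then $\mathbb E[f(S)]\ge\psi(c/C)\,F(x)$ for every non-negative monotone submodular $f$. In particular, every negatively correlated $S$ with marginals $x$ satisfies $\mathbb E[f(S)]\ge\psi(1/C)\,F(x)$.*

*Proof.* Given $R(x)$, draw $S$ from the coupling of Lemma 4.1 and output $S\cap R(x)$. This is a $(c/C)$-balanced selection for $x$. Apply Theorem 1.1 and the monotonicity of $f$. □

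If $S$ takes values in $\mathcal I$, then so does this selection. Thus the scheme required by Theorem 1.3 can be certified, up to the factor $C$, by exhibiting spread distributions over feasible sets.

### 4.2 Intersection of Constraints

Two non-monotone schemes may keep an element on disjoint events, so intersecting their outputs can leave nothing. We avoid this by padding the sample independently for each scheme. The smaller stopping time absorbs the cost.

**Theorem 4.3.** *Assume that $(\mathcal I_i,\mathcal P_i)$ has a $(b,c_i)$-balanced scheme for every $1\le i\le m$. Let $c=\prod_ic_i$ and $t=1/(2+2m\ln(1/c))$. Then $(\bigcap_i\mathcal I_i,\bigcap_i\mathcal P_i)$ has a $(tb,c/2)$-balanced scheme, which calls each given scheme once.*

*Proof.* Write the given point as $tx$ with $x\in b\bigcap_i\mathcal P_i$, and let $\pi_i$ be the selections for $x$. Let $A=R(tx)$. Independently for each $i$, form $R_i$ by adding every element $e$ to $A$ with probability $(1-t)x_e/(1-tx_e)$. Output $A\cap\bigcap_i\pi_i(R_i)$.

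Each $R_i$ is distributed as $R(x)$. Moreover, $(A,R_i)$ is distributed as $(R_i\cap Z,R_i)$, where $Z$ independently contains each element with probability $t$.

Fix $e$ and condition on $e\in A$. Let $\mathcal E_i$ be the event $e\in\pi_i(R_i)$, whose probability is at least $c_i$. Let $\mu$ be the distribution of $R_i\setminus\{e\}$, and let $\nu$ be its distribution given $\mathcal E_i$. The relative entropy satisfies $D(\nu\|\mu)\le\ln(1/c_i)$.

We now use the argument behind Shearer's inequality [10]. Since $\mu$ is a product measure, the chain rule writes $D(\nu\|\mu)=\sum_jd_j$, where $d_j$ is the divergence of coordinate $j$ given all earlier coordinates. By convexity, conditioning on fewer coordinates cannot increase $d_j$. So the restrictions of $\nu$ and $\mu$ to a fixed set $Z$ have divergence at most $\sum_{j\in Z}d_j$. Averaging over $Z$ shows that the distribution of $A\setminus\{e\}$ given $\mathcal E_i$ has divergence at most $t\ln(1/c_i)$ from its unconditioned distribution.

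The density between these two distributions is $r_i(A)=\Pr[\mathcal E_i\mid A]/\Pr[\mathcal E_i]$. By the Pinsker and Cauchy–Schwarz inequalities,

$$\sum_i\mathbb E[\max\{1-r_i,0\}]\le\sum_i\sqrt{\frac{t\ln(1/c_i)}2}\le\sqrt{\frac{tm\ln(1/c)}2}\le\frac12 .$$

The events $\mathcal E_i$ are independent given $A$. Therefore

$$\Pr\Big[\bigcap_i\mathcal E_i\Big]\ge c\cdot\mathbb E\Big[\prod_ir_i\Big]\ge c\Big(1-\sum_i\mathbb E[\max\{1-r_i,0\}]\Big)\ge\frac c2 .\qquad\square$$

Thinning the sample turns a $(t,c/2)$-balanced scheme into a $(1,tc/2)$-balanced one. Hence the intersection of two families with constant correlation gap has a constant correlation gap.

### 4.3 Submodular Prophet Inequalities

In this problem every element $e$ is *active* independently with a known probability $p_e$. The elements are revealed in a fixed order. An online algorithm irrevocably accepts or rejects each active element, and the accepted set must belong to $\mathcal I$. The benchmark is the expected value of the best feasible set of active elements.

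Following [16], we say that $\mathcal I$ has a *linear ex-ante prophet inequality* of ratio $c$ if the following holds. For every $x\in\operatorname{conv}(\mathcal I)$ and $w\ge0$, some online algorithm collects expected weight at least $c\,(w\cdot x)$ from the active set $R(x)$.

**Corollary 4.4.** *If $\mathcal I$ has a linear ex-ante prophet inequality of ratio $c$, then for every non-negative monotone submodular $f$ there exists an online algorithm of ratio $(1-1/e)\,\psi(c)$.*

*Proof.* Let $x_e\le p_e$ be the probability that $e$ belongs to the best feasible set of active elements. Then $x\in\operatorname{conv}(\mathcal I)$, and by Theorem 2.3, $F(x)$ is at least $1-1/e$ times the benchmark. By Observation 2.5, some mixture of online algorithms is a $c$-balanced selection for $x$. Present each active element to this mixture as active with probability $x_e/p_e$, and apply Theorem 1.1. □

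# Appendix

## A Proof of Theorem 1.2

Let $L=\ln(1/c)$. As $c\to0$, the choice $z=L/\ln L$ gives $\Lambda(c)\le(1+o(1))L/\ln L$. Also, $1-\psi(c)\le(1-c)(1-\ln(1-c))$. These are the required lower bounds on $\psi$. Since $\psi\le\psi^*$, it remains to bound $\psi^*$ from above.

Take $n$ elements with $x_e=\lambda/n$, and let $f(S)=\min\{|S|,1\}$. Then $F(x)\ge1-e^{-\lambda}$. Given that an element is sampled, the number of other sampled elements tends, as $n\to\infty$, to a Poisson variable $Z$ of mean $\lambda$.

**The case $c\to0$.** Fix $\varepsilon\in(0,1)$. Let $\lambda=1/\ln L$ and $j=\lfloor(1-\varepsilon)L/\ln L\rfloor$. For small $c$,

$$\Pr[Z\ge j]\ge e^{-\lambda}(\lambda/j)^j\ge e^{-1}L^{-j}\ge e^{-1}c^{1-\varepsilon}>c.$$

Consider the selection that keeps nothing if $|R(x)|\le j$, and otherwise keeps the entire sample with a fixed probability. For large $n$, this probability can be chosen to make the balance exactly $c$. The output $S$ is either empty or has more than $j$ elements. Hence $\mathbb E[f(S)]\le\mathbb E[|S|]/(j+1)=c\lambda/(j+1)$, and

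$$\psi^*(c)\le\frac c{j+1}\cdot\frac\lambda{1-e^{-\lambda}}\le\frac{1+o(1)}{1-\varepsilon}\cdot\frac{c\ln L}L .$$

**The case $c\to1$.** Keep the sample if it has at least two elements, and keep nothing otherwise. For $\lambda>-\ln(1-c)$ and large $n$, this selection is $c$-balanced. The ratio $\mathbb E[f(S)]/F(x)$ tends to $1-\lambda e^{-\lambda}/(1-e^{-\lambda})$. Letting $\lambda$ decrease to $-\ln(1-c)$ gives

$$\psi^*(c)\le1-\frac{1-c}c\,\ln\frac1{1-c}.\qquad\square$$

## B Proof of Theorem 1.4

Bruggmann and Zenklusen [4] showed that a linear optimization oracle does not by itself give a good approximation for submodular objectives. Here we must hide a good solution from the oracle while also controlling the correlation gap.

Let $L=\ln(1/\kappa)$, $k=\lfloor L/(4\ln L)\rfloor$ and $q=\lfloor k/(20\kappa)\rfloor$. For small $\kappa$ we have $k\ge2$ and $(4k^2)^k\le L^{2k}\le\kappa^{-1/2}$. Therefore

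$$q\ge2k(4k^2)^k,\qquad\frac k{20q}\ge\kappa,\qquad\frac1q=O\Big(\frac{\kappa\ln L}L\Big).\tag{4}$$

For a large integer $h$, let $\mathcal N$ consist of $qh$ disjoint *groups* of $q$ elements each. Let $f(S)$ be the number of groups that $S$ meets, and let $\mathcal I_0=\{S:f(S)\le2h\}$. For a set $O$, let $\mathcal I_O=\mathcal I_0\cup2^O$.

**Lemma B.1.** *Every $x\in\operatorname{conv}(\mathcal I_0)$ has a $k/(10q)$-balanced selection with values in $\mathcal I_0$.*

*Proof.* For a group $G$, let $u_G=\max_{e\in G}x_e$. The sum $\sum_Gu_G$ is convex in $x$ and at most $2h$ on $\mathcal I_0$, so $\sum_Gu_G\le2h$.

Write $R=R(x)$. We give a randomized rule that *nominates* $G$, based only on $R\cap G$, and satisfies

$$\Pr[G\text{ is nominated}\mid e\in R]\ge\frac kq\ \text{ for every }e\in G,\qquad\Pr[G\text{ is nominated}]\le2u_G+\frac1q.\tag{5}$$

*Case 1: $u_G\ge k/q$ or $x(G)\le1/k$.* If $R$ meets $G$, nominate $G$ with probability $k/q$. The overall probability of nomination is at most $(k/q)\min\{1,x(G)\}\le\max\{u_G,1/q\}$.

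*Case 2: $u_G<k/q$ and $x(G)>1/k$.* Let $Z=|R\cap G|$ and $a=\Pr[Z\ge k-1]$. Since $u_G\le1/(2k^2)$, we can greedily form $k$ disjoint subsets of $G$, each of $x$-mass between $1/(2k^2)$ and $1/k^2$. The set $R$ meets each of them independently with probability at least $1/(4k^2)$. By (4), $a\ge(4k^2)^{-k}\ge2k/q$.

For $e\in G$, let $a_e=\Pr[Z\ge k\mid e\in R]$. Then $a\ge a_e\ge a-x_e\ge a/2$. If $Z\ge k$, nominate $G$ with probability $2k/(qa)\le1$. This gives the first part of (5). For the second part,

$$k\Pr[Z\ge k]\le\mathbb E\big[Z\cdot\mathbf 1[Z\ge k]\big]=\sum_{e\in G}x_ea_e\le a\,q\,u_G,$$

so $G$ is nominated with probability at most $2u_G$.

By (5), the expected number of nominated groups is at most $5h$. *Confirm* each of them independently with probability $1/5$. If at most $2h$ groups are confirmed, output the elements of $R$ in these groups. Otherwise output nothing.

The groups are independent. By Markov's inequality, with probability at least $1/2$, fewer than $2h$ groups other than a given one are confirmed. So each sampled element survives with probability at least $\frac kq\cdot\frac15\cdot\frac12$. □

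**Corollary B.2.** *For every $O\subseteq\mathcal N$, $\kappa(\mathcal I_O)\ge\kappa$.*

*Proof.* Let $x\in\operatorname{conv}(\mathcal I_O)$. Setting the coordinates in $O$ to zero gives a point of $\operatorname{conv}(\mathcal I_0)$. With probability $1/2$ output $R(x)\cap O$, and otherwise apply Lemma B.1 to $R(x)\setminus O$. This selection is $k/(20q)$-balanced. □

We now choose $O$ at random. Independently for every group, with probability $1/10$ the set $O$ receives one uniformly random element of the group.

**Lemma B.3.** *For every fixed $w\ge0$, $\Pr[w(O)>\max_{S\in\mathcal I_0}w(S)]\le2e^{-h/4}$.*

*Proof.* Let $\mathcal H$ consist of the $h$ groups whose maximum weights are largest. Let $W$ be the sum of these maxima, and let $\theta$ be the smallest of them. Put $\mu=\frac1q\sum_{G\notin\mathcal H}w(G)$. The $h$ heaviest groups outside $\mathcal H$ have total weight at least $\mu$, so $\max_{S\in\mathcal I_0}w(S)\ge W+\mu$. If $\theta=0$, then $w(O)\le W$ always. Assume that $\theta>0$.

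By Hoeffding's inequality, $O$ meets at most half of the groups in $\mathcal H$, except with probability $e^{-h/4}$. When it does, its weight in these groups is at most $W-h\theta/2$.

The weight $Y$ of $O$ outside $\mathcal H$ is a sum of independent variables in $[0,\theta]$, and has mean $\mu/10$. Hence $\mathbb E[e^{Y/\theta}]\le e^{(e-1)\mu/(10\theta)}\le e^{\mu/\theta}$, and $\Pr[Y>\mu+h\theta/2]\le e^{-h/2}$. If neither exception occurs, then $w(O)\le W+\mu$. □

*Proof of Theorem 1.4.* Fix oracles for $\mathcal I_0$, and let the oracles for $\mathcal I_O$ return the same answers whenever these are valid. Negative weights in a query may be replaced by zeros without changing the optimal value.

Consider an algorithm that makes at most $Q$ queries. Fix its random bits, and run it on $\mathcal I_0=\mathcal I_\varnothing$. This run does not depend on $O$, and its output has value at most $2h$. Three kinds of events can matter:

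- An optimization query has a different answer for $\mathcal I_O$. By Lemma B.3, this has probability at most $2e^{-h/4}$ per query.
- A membership query has a different answer. The queried set then meets more than $2h$ groups and lies in $O$. This has probability at most $10^{-2h}$ per query.
- $f(O)<qh/20$. By the Chernoff bound, this has probability at most $e^{-qh/80}\le e^{-h/4}$.

If none of them occurs, the algorithm returns the same set on $\mathcal I_O$, and its ratio is at most $40/q$. So for some $O$, its expected ratio is at most $40/q+(2Q+1)e^{-h/4}$. Since $|\mathcal N|=q^2h$ and $q$ is fixed, the second term vanishes when $Q=2^{o(|\mathcal N|)}$. Corollary B.2 and (4) now give the first claim.

For the second claim, let $x_e=1/q$ for every $e$. This is the expected indicator vector of a union of $h$ random groups, so $x\in\operatorname{conv}(\mathcal I_0)$. Also $F(x)\ge(1-1/e)qh$, while $f\le2h$ on $\mathcal I_0$. By Theorem 2.2, every monotone selection for $x$ with values in $\mathcal I_0$ has balance at most $4/q$. □
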